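\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\avg}[2]{\langle #1\rangle_{#2}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\osc}{osc}

\title{A Geometric Characterization of Sup-Norm ISS for Parabolic PDEs\\ with Flux Disturbances on Gromov Hyperbolic Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask on which domains a semilinear parabolic equation with a disturbed Neumann or saturating Robin boundary condition is input-to-state stable (ISS) in the sup-norm. The diffusion matrix is measurable and time-independent, there is no drift, and the boundary has finite area and is locally Lipschitz outside a null set. For bounded Gromov hyperbolic domains of any dimension $n\ge2$, we prove that ISS holds if and only if an explicit geometric integral is bounded, whatever the coefficients and the monotone nonlinearities. The proof rests on a Harnack inequality up to the boundary and two-sided bounds for the Neumann Green function, valid on all bounded Gromov hyperbolic domains. For this class they also answer a question of Bass, Burdzy and Chen on the Robin problem. Without hyperbolicity, no affinely invariant criterion exists for $n\ge3$: the set of $\lambda\in[1,2]$ for which the diffusion $\operatorname{diag}(\lambda,1,\dots,1)$ gives ISS can be any $F_\sigma$ set.
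\end{abstract}

\section{Introduction}

Input-to-state stability (ISS) of partial differential equations (PDEs) with boundary disturbances is now a developed subject; see the survey \cite{MP}. For parabolic equations the main tools are:
\begin{enumerate}[(i)]
\item admissibility of the input operator \cite{JNPS};
\item spectral decompositions and finite differences \cite{KK};
\item monotonicity \cite{MKK};
\item De~Giorgi iteration and truncated Lyapunov functionals \cite{ZZD,ZZ26};
\item maximum estimates obtained from barriers \cite{ZZ19,ZZ20}.
\end{enumerate}
For a disturbed boundary flux, these tools have been applied on intervals, balls and other regular domains. Zheng and Zhu \cite{ZZ20} derive a maximum estimate on a ball from the barrier $p|x|^2+q$, and remark that their analysis extends to sufficiently smooth domains. We ask which property of the domain is really responsible for such an estimate.

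For a Dirichlet condition, or a Robin law that maps onto $\R$, constants are barriers and the domain plays no role. For a Neumann condition or a saturating Robin law, the injected heat must be conducted away from the boundary. Cusps, necks and branching channels can prevent this.

The question has a counterpart in potential theory. Bass, Burdzy and Chen \cite{BBC} asked for necessary and sufficient geometric conditions for the whole surface of a domain to be \emph{active} in the Robin problem. We show below that this property is equivalent to ISS. They obtained conditions for activity and for its failure, of the same form as ours, on domains that can be cut into chains of well-shaped blocks. Burdzy, Chen and Marshall \cite{BCM} characterized the related \emph{trap domains} among simply connected planar domains by conformal mapping. In higher dimensions, sharp estimates for the Neumann problem are known on inner uniform domains \cite{GSC}, which have no outward cusps or arbitrarily narrow necks. Isoperimetric and isocapacitary inequalities give sufficient conditions for boundedness of solutions; see \cite{Maz}.

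We prove three results. Those on ISS concern the sup-norm, time-independent diffusion without drift, and boundaries of finite area that are locally Lipschitz outside a null set.
\begin{itemize}
\item On a bounded Gromov hyperbolic domain, ISS holds if and only if a geometric quantity $\mathcal G(\Omega)$ is finite (Theorem~\ref{main}). This class contains the bounded simply connected planar domains and, in every dimension, the bounded inner uniform domains and their bounded quasiconformal images.
\item On every such domain, with no boundary regularity, the Neumann Green function is comparable to the resistance of the common part of two geodesics (Theorem~\ref{green}). To our knowledge this is new for $n\geq3$, even for the Laplacian.
\item For $n\ge3$, no affinely invariant condition characterizes ISS on all domains (Theorem~\ref{wild}). For example, there is a simply connected domain on which the diffusion $\operatorname{diag}(\lambda,1,\dots,1)$, $\lambda\in[1,2]$, gives ISS exactly when $\lambda$ is rational.
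\end{itemize}

The main difficulty is that a hyperbolic domain need not support a Poincar\'e or Sobolev inequality, so the usual De~Giorgi iteration is unavailable. We first replace the Sobolev inequality by a covering of level sets with shadows of small balls. We then build, at each step of the iteration, a cut-off function adapted to this covering. Cut-offs based on the separation property were used for a density problem in \cite{KRZ}. The negative result is inspired by the instability of random walks under bounded changes of conductances \cite{Ben,DP}.

Section~\ref{s2} states the problem and the results. Section~\ref{s3} reduces ISS to a bound for the Green function. Section~\ref{s4} treats hyperbolic domains, and Section~\ref{s5} constructs the counterexamples. Section~\ref{s6} contains an example and two applications, and Section~\ref{s7} concludes.

\medskip
\noindent\textbf{\emph{Notations:}} $\Omega\subset\R^n$, $n\ge2$, is a bounded domain, $o\in\Omega$ is a fixed point, and $\delta(x)=\dist(x,\partial\Omega)$. We write $B_x$ for the Euclidean ball with centre $x$ and radius $\delta(x)/4$, and $\avg vx$ for the mean of $v$ over $B_x$.

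Curves are rectifiable and lie in $\Omega$. The length of $\beta$ is $\ell(\beta)$, and $\ell(\beta\cap D)=\int_\beta 1_D\,ds$. The \emph{inner distance} of two points is the infimum of the lengths of the curves joining them.

The classes $\mathcal K$ and $\mathcal{KL}$ are the usual ones. Positive constants $c,C$ may change from line to line, and $X\simeq Y$ means $cY\le X\le CY$.

\section{Problem Setting and Main Results}\label{s2}

Let $\Gamma$ be the set of points of $\partial\Omega$ near which $\Omega$ is the region above a Lipschitz graph, and let $\sigma$ be the surface measure on $\Gamma$. We call $\Omega$ \emph{admissible} if $\sigma(\Gamma)<\infty$ and $\partial\Omega\setminus\Gamma$ has zero $(n-1)$-dimensional Hausdorff measure. No uniformity of the Lipschitz constants is required. On such a domain, with outer normal $\nu$, consider
\begin{equation}\label{sys}
\begin{aligned}
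u_t-\dv(A\nabla u)+\mu u+N(x,t,u)&=f &&\text{in }\Omega\times(0,\infty),\\
A\nabla u\cdot\nu+\psi(u)&=d &&\text{on }\Gamma\times(0,\infty),\\
u(\cdot,0)&=\phi &&\text{in }\Omega,
\end{aligned}
\end{equation}
where $f$, $d$ and $\phi$ are bounded and measurable. We always assume:
\begin{itemize}
\item $\mu>0$, and $A=A(x)$ is symmetric and measurable with $0<\underline aI\le A\le\overline aI$;
\item $N$ is measurable in $(x,t)$, continuous and nondecreasing in $u$, bounded when $u$ is bounded, and $N(x,t,0)=0$;
\item $\psi$ is continuous and nondecreasing, $\psi(0)=0$, and $\psi(\R)\ne\R$.
\end{itemize}
The choice $\psi=0$ is the Neumann condition. A nonlinear Neumann condition $\psi_1(A\nabla u\cdot\nu)=d$, with $\psi_1$ a homeomorphism of $\R$ fixing $0$, reduces to it.

Put $\E(u,v)=\int_\Omega A\nabla u\cdot\nabla v\,dx$. A \emph{solution} of \eqref{sys} is a function that is bounded on $\Omega\times(0,T)$, belongs to $C([0,T];L^2(\Omega))\cap L^2(0,T;H^1(\Omega))$, and satisfies
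\[
\int_\Omega(u(T)-\phi)v+\int_0^T\Big(\E(u,v)+\int_\Omega(\mu u+N-f)v+\int_\Gamma(\psi(u)-d)v\,d\sigma\Big)dt=0
\]
for all $T>0$ and all bounded $v\in H^1(\Omega)$.

\begin{definition}
System \eqref{sys} is \emph{ISS} in the sup-norm if it has a solution for all $f,d,\phi$, and there are $\beta\in\mathcal{KL}$ and $\gamma_0,\gamma_1\in\mathcal K$ such that all solutions satisfy
\[
\|u(\cdot,T)\|_\infty\le\beta(\|\phi\|_\infty,T)+\gamma_0(\|d\|_\infty)+\gamma_1(\|f\|_\infty),\qquad T>0.
\]
Here the norms of $d$ and $f$ are taken over the time interval $(0,T)$. The system is \emph{exponentially ISS} (EISS) if one can take $\beta(s,T)=Cse^{-cT}$.
\end{definition}

The \emph{quasihyperbolic distance} is $k(x,y)=\inf_\beta\int_\beta ds/\delta$, taken over curves from $x$ to $y$. The infimum is attained, and $[x,y]$ denotes any minimizer, called a geodesic. Put
\[
(x|y)_p=\tfrac12\big(k(p,x)+k(p,y)-k(x,y)\big),\qquad (x|y)=(x|y)_o,\qquad k(x)=k(o,x).
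\]We call $k(x)$ the \emph{height} of $x$. The domain is \emph{Gromov hyperbolic} if, for some $h\ge1$,
\begin{equation}\label{hyp}
(x|y)_p\ge\min\{(x|z)_p,(z|y)_p\}-h\qquad\text{for all }x,y,z,p\in\Omega .
\end{equation}
The \emph{shadows} of a point $z\in\Omega$ are
\[
V(z,L)=\{y\in\Omega:(y|z)>k(z)-L\},\qquad V(z)=V(z,h+1),\qquad S(z)=\Gamma\cap\overline{V(z)} .
\]
Thus $S(z)$ is the part of the boundary that lies behind $z$, as seen from $o$. Define
\begin{equation}\label{G}
\mathcal G(\Omega)=\sup_{x\in\Omega}\int_{[o,x]}\frac{\sigma(S(z))}{\delta(z)^{n-1}}\,ds(z).
\end{equation}
The integrand is the heat injected behind $z$ by a unit flux, divided by the cross-section at $z$.

\begin{theorem}\label{main}
Let $\Omega$ be admissible and Gromov hyperbolic. Then \eqref{sys} is ISS if and only if $\mathcal G(\Omega)<\infty$. In that case it is EISS, with
\begin{equation}\label{est}
\|u(\cdot,T)\|_\infty\le e^{-\mu T}\|\phi\|_\infty+C\Big(1+\frac1\mu\Big)\mathcal G(\Omega)\|d\|_\infty+\frac1\mu\|f\|_\infty .
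\end{equation}
\end{theorem}

The space $\HH=\{v\in H^1_{\rm loc}(\Omega):\nabla v\in L^2(\Omega)\}$ is a Hilbert space with the inner product $\E_0(u,v)=\E(u,v)+\int_{B_o}uv$. The averaged Neumann Green function $g_x\in\HH$ is defined by
\begin{equation}\label{gx}
\E_0(g_x,v)=\avg vx\qquad\text{for all }v\in\HH .
\end{equation}
Let $x\wedge y$ be the point of $[o,x]$ at height $(x|y)$, and let
\[
\mathcal R(z)=1+\int_{[o,z]}\delta^{1-n}ds .
\]

\begin{theorem}\label{green}
On every bounded Gromov hyperbolic domain, $g_x(y)\simeq\mathcal R(x\wedge y)$ for all $x,y\in\Omega$.
\end{theorem}

In Theorems~\ref{main} and~\ref{green} the constants depend only on $n,h,\underline a,\overline a,\delta(o)$ and the constant $C_0$ of the Appendix.

\begin{theorem}\label{wild}
Let $n\ge3$, $A_\lambda=\operatorname{diag}(\lambda,1,\dots,1)$ and $\Lambda\subset[1,2]$. The following are equivalent:
\begin{enumerate}[(i)]
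\item $\Lambda$ is a countable union of closed sets;
\item there is an admissible simply connected domain on which, for $\lambda\in[1,2]$, system \eqref{sys} with $A=A_\lambda$ is ISS exactly when $\lambda\in\Lambda$.
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}[(i)]
\item The substitution $x_1\mapsto x_1/\sqrt\lambda$ turns $A_\lambda$ into the identity and changes the surface measure by a bounded factor. Take $\Lambda=\{1\}$. Then the damped heat equation with Neumann disturbances is ISS on $\Omega$, but not on certain affine images of $\Omega$ arbitrarily close to it. So no bi-Lipschitz invariant condition characterizes ISS on all admissible domains.
\item ISS implies that the trace $H^1(\Omega)\to L^2(\sigma)$ is bounded; see Proposition~\ref{reduce}. By (i), the converse is false. The trace inequality behind the $L^2$ analysis of \cite{ZZ20} therefore does not suffice for a maximum estimate.
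\end{enumerate}
\end{remark}

\section{Maximum Estimate for Parabolic PDEs}\label{s3}

Hyperbolicity is not assumed in this section. We use the interior H\"older, Harnack and weak Harnack estimates of De~Giorgi, Nash and Moser \cite[Chapter 8]{GT} without further comment.

\subsection{The Green function}

\begin{lemma}\label{basic}
The function $g_x$ is positive, bounded, and continuous on $\Omega\cup\Gamma$. It satisfies $\int_{B_o}g_x=1$ and
\begin{gather}
\int_{\{s<g_x<t\}}A\nabla g_x\cdot\nabla g_x\le t-s\qquad(s<t),\label{level}\\
g_x(y)\simeq g_x(y')\ \text{ if }k(y,y')\le1,\qquad g_x(y)\simeq g_y(x),\label{local}\\
\avg{g_x}x=\max_{0\ne v\in\HH}\avg vx^2/\E_0(v,v).\label{var}
\end{gather}
\end{lemma}

\begin{proof}
Continuity up to $\Gamma$ follows by flattening and reflection. Testing \eqref{gx} with $\min\{g_x,0\}$ and $(g_x-\sup_{B_x}g_x)_+$ gives $0\le g_x\le\sup_{B_x}g_x$. Testing with $1$ gives the integral over $B_o$, and testing with $\min\{(g_x-s)_+,t-s\}$ gives \eqref{level}. Formula \eqref{var} is the Cauchy--Schwarz inequality.

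A bump function in \eqref{var} and the weak Harnack inequality show that $g_x\ge c\,\delta(x)^{2-n}$ on $B_x$. This absorbs the source term in Harnack's inequality, and proves positivity and the first part of \eqref{local}. The second part follows from $\avg{g_x}y=\avg{g_y}x$.
\end{proof}

\subsection{A necessary and sufficient condition for the maximum estimate}

\begin{proposition}\label{reduce}
Let $\Omega$ be admissible, and put $\mathcal M=\sup_x\int_\Gamma g_x\,d\sigma$. Then \eqref{sys} is ISS if and only if $\mathcal M<\infty$. In that case the trace $H^1(\Omega)\to L^2(\sigma)$ is bounded, and \eqref{est} holds with $\mathcal M$ in place of $\mathcal G(\Omega)$.
\end{proposition}

\begin{proof}
(i) \emph{Sufficiency.} For compact $K\subset\Gamma$, define $W_K\in\HH$ by $\E_0(W_K,v)=\int_Kv\,d\sigma$. Then $W_K\ge0$ and $\avg{W_K}x=\int_Kg_x\,d\sigma\le\mathcal M$. Harnack's inequality gives $W_K\le C\mathcal M$, and hence $\E_0(W_K,W_K)\le C\mathcal M\sigma(\Gamma)$. A weak limit along an exhaustion of $\Gamma$ satisfies
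\begin{equation}\label{W}
0\le W\le C\mathcal M,\qquad \E_0(W,v)=\int_\Gamma v\,d\sigma\quad\text{for all bounded }v\in\HH .
\end{equation}
For such $v$, put $X=\int_\Gamma v^2d\sigma$ and $Y=\|v\nabla W\|_2^2$. Testing \eqref{W} with $v^2$ and with $v^2W$ gives, with $C'$ depending on $\mathcal M$,
\[
X\le C'Y^{1/2}\|\nabla v\|_2+C'\|v\|_2^2,\qquad Y\le C'X+C'Y^{1/2}\|\nabla v\|_2 .
\]
These imply the trace inequality, which extends to all of $H^1(\Omega)$ by truncation.

Truncate $N$ and $\psi$ at a large value of $|u|$. The theory of monotone operators \cite[Chapter 2]{Lions} gives a unique variational solution of the truncated system. By \eqref{W},
\[
\overline u=e^{-\mu t}\|\phi\|_\infty+\mu^{-1}\|f\|_\infty+\|d\|_\infty\big(W+\mu^{-1}\|W\|_\infty\big)
\]
is a supersolution, and $-\overline u$ is a subsolution. Testing with $(\pm u-\overline u)_+$ gives $|u|\le\overline u$, so the truncation is inactive. Conversely, every solution of \eqref{sys} is a variational solution of a truncated system. This proves the estimate.

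(ii) \emph{Necessity.} After replacing $u$ by $-u$ if necessary, we may assume that $\psi$ is bounded above. Let $u$ be a solution with $f=0$, $\phi=0$ and $d=1+\sup\psi$, and put $U=\int_0^1u\,dt$. Test the equation with $g=g_x$. Since $\E(U,g)=\avg Ux-\int_{B_o}Ug$ is bounded, we obtain
\begin{equation}\label{nec}
\int_\Gamma g\,d\sigma\le C+C\int_\Omega g ,
\end{equation}
with $C$ independent of $x$. We absorb the last term by the level-set method of Maz'ya and Talenti.

For bounded $v\in\HH$ we have
\[
\|v\|_{n/(n-1)}\le C\big(\|\nabla v\|_1+\|v\|_{L^1(\sigma)}\big).
\]
To see this, cut $v$ off near the compact null set $\partial\Omega\setminus\Gamma$, at arbitrarily small cost in $W^{1,1}$. Then extend it by zero and apply the Sobolev inequality in $BV(\R^n)$.

Let $m(t)=|\{g>t\}|$. Take $v=\min\{(g-t)_+/\varepsilon,1\}$, use \eqref{level}, and let $\varepsilon\to0$. For a.e.\ $t$ this gives
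\[
m(t)^{1-1/n}\le C(-m'(t))^{1/2}+C\sigma(\{g>t\}).
\]
Where $m>0$, it follows that $m\le-Cm^{2/n-1}m'+Cm^{1/n}\sigma(\{g>t\})$. Hence, for every $T>0$,
\[
\int_\Omega g\le T|\Omega|+C|\Omega|^{2/n}+Cm(T)^{1/n}\int_\Gamma g\,d\sigma .
\]
By Lemma~\ref{basic}, $g_x$ is bounded on compact subsets of $\Omega$, uniformly in $x$. So $m(T)\to0$ as $T\to\infty$, uniformly in $x$. For large $T$, \eqref{nec} now gives $\mathcal M<\infty$.
\end{proof}

\section{EISS Estimates on Gromov Hyperbolic Domains}\label{s4}

In this section $\Omega$ satisfies \eqref{hyp}. We write $\BB(z,L)$ for the open ball of the metric $k$, and $L^+=L+h+1$. Closures and boundaries are relative to $\Omega$, except in the definition of $S(z)$.

The function $\log\delta$ is $1$-Lipschitz for $k$, and $\overline{B_x}\subset\BB(x,1/3)$. The function $y\mapsto(y|z)$ is also $1$-Lipschitz. It is nondecreasing along geodesics leaving $o$, and along geodesics running towards $z$. Hence $V(z,L)$ is open, is star-shaped about $z$, and contains $\BB(z,L)$. Its complement, if nonempty, is star-shaped about $o$. Moreover, by \eqref{hyp},
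\begin{equation}\label{nest}
V(z',L)\subset V(z)\qquad\text{if }z\in[o,z']\text{ and }k(z')\ge k(z)+L .
\end{equation}
Finally, differentiating the mean along a geodesic gives
\begin{equation}\label{chain}
|\avg vx-\avg vy|^2\le C\delta(x)^{2-n}\int_{\BB(x,2)}|\nabla v|^2\qquad\text{if }k(x,y)\le1 .
\end{equation}

\subsection{Coverings and cut-off functions}

\begin{lemma}\label{cross}
For every $L>0$ there is $C_L$ with the following property. Let $D_L(z)$ be the open inner ball with centre $z$ and radius $C_L\delta(z)$. Every curve $\beta$ from $V(z,L)$ to $\Omega\setminus V(z,L^+)$ satisfies $\ell(\beta\cap D_L(z))\ge\delta(z)/C_L$.
\end{lemma}

\begin{proof}
Let $\beta$ run from $x\in V(z,L)$ to $y\notin V(z,L^+)$. Then $(y|z)<(x|z)-h-1$. So $k(x,y)\ge1$, and \eqref{hyp} gives $(x|y)\le(y|z)+h$. Therefore
\[
(x|y)_z=k(z)-(x|z)-(y|z)+(x|y)\le L+h .
\]
By \eqref{std}, the geodesic $[x,y]$ passes within $k$-distance $L+3h$ of $z$. In particular, $\ell([x,y])\ge c\,\delta(z)$. By Theorem~\ref{BHK}, $\beta$ has length at least $c\,\delta(z)$ and passes within inner distance $C\delta(z)$ of $z$. The claim follows.
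\end{proof}

Define
\[
\chi_{z,L}(x)=\min\Big\{1,\ \frac{C_L}{\delta(z)}\inf_\beta\ell(\beta\cap D_L(z))\Big\},
\]
where $\beta$ runs from $\Omega\setminus V(z,L^+)$ to $x$, and $\inf\emptyset=\infty$. This function equals $1$ on $V(z,L)$ and $0$ outside $V(z,L^+)$. It is $C_L/\delta(z)$-Lipschitz for the inner distance, and locally constant outside $\overline{D_L(z)}$. Hence
\begin{equation}\label{cut}
\int_\Omega|\nabla\chi_{z,L}|^2\le C\delta(z)^{n-2},
\end{equation}
where $C$ depends on $L$. All values of $L$ used below depend only on $h$.

For the next two lemmas, fix $z$ with $k(z)\ge K_0:=4h+6$, and dilate so that $\delta(z)=1$. Put
\[
\chi=\chi_{z,h+1},\qquad D=\overline{D_{h+1}(z)},\qquad V^*=V(z,3h+4),\qquad V^*_0=\{y\in V^*:k(y)<k(z)+3\},
\]
and $L_1=2h+2$. The first lemma replaces the Sobolev inequality.

\begin{lemma}\label{cover}
Let $v\in H^1_{\rm loc}(V^*)$ vanish on $V_0^*$, and let $E=\int_{V^*}|\nabla v|^2<\infty$. There are at most countably many points $y_i\in V^*$, with disjoint balls $\BB(y_i,2)$, such that
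\[
\{x\in V(z,L_1)\cap D:\avg vx\ge1\}\subset\bigcup_iV(y_i,L_1),\qquad \sum_i\delta(y_i)^n\le CE^{n/(n-1)} .
\]
\end{lemma}

\begin{proof}
We may assume $E>0$. Let $x$ belong to the set on the left; then $k(x)>k(z)+2$. Let $x_0,x_1,\dots$ be the points of $[o,x]$ at heights $k(z),k(z)+1,\dots$. By \eqref{hyp}, $(x_j|z)>k(z)-3h-2$. So $\BB(x_j,2)\subset V^*$ and $k(x_0,z)\le C$. Put
\[
\delta_j=\delta(x_j),\qquad e_j=\int_{\BB(x_j,2)}|\nabla v|^2,\qquad \Sigma_j=\sum_{i\ge j}e_i\le5\int_{V^*\cap V(x_j,2)}|\nabla v|^2 .
\]
Since $x\in D$, the inner distance from $x_0$ to $x$ is at most $C$. Theorem~\ref{BHK}(i) therefore gives $\sum_j\delta_j\le C$. As $\avg v{x_0}=0$, \eqref{chain} and the Cauchy--Schwarz inequality yield
\[
1\le C\Big(\sum_j\delta_j^{1-n/2}e_j^{1/2}\Big)^2\le C\sum_j\delta_j^{1-n}e_j .
\]
Suppose that $\Sigma_j\le T\delta_j^n$ for all $j$. Then
\[
1\le CT^{1-1/n}\sum_{j:\,e_j>0}e_j\Sigma_j^{1/n-1}\le CT^{1-1/n}E^{1/n}.
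\]
This is false for $T=cE^{-1/(n-1)}$ with $c$ small. For this $T$, some $y=x_j$ thus satisfies
\begin{equation}\label{cheap}
x\in V(y,2),\qquad T\delta(y)^n\le5\int_{V^*\cap V(y,2)}|\nabla v|^2 .
\end{equation}

From all the points $y$ so obtained, select, in order of increasing height, a maximal family $\{y_i\}$ with disjoint shadows $V(y_i,2)$. Every $V(y,2)$ meets some $V(y_i,2)$ with $k(y_i)\le k(y)$. Two applications of \eqref{hyp} then give $V(y,2)\subset V(y_i,L_1)$. Summing \eqref{cheap} over the $y_i$ completes the proof.
\end{proof}

The shadows in Lemma~\ref{cover} may have a volume much larger than $\sum_i\delta(y_i)^n$. The next lemma shows that a cut-off function need not pay for this volume. For $0<\tau<1$, let $U_\tau$ be the component of $\{\chi>\tau\}$ that contains $z$. Then $V(z)\subset U_\tau\subset V(z,L_1)$.

\begin{lemma}\label{adapt}
There is $c_1>0$ with the following property. Let $0<s<t<1$, let $F\subset\Omega$ be open, and let $y_i\in V^*$ have disjoint balls $\BB(y_i,2)$. Suppose that
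\[
F\cap U_s\cap D\subset\bigcup_iV(y_i,L_1),\qquad \Theta:=\sum_i\delta(y_i)^n\le c_1(t-s)^n .
\]
Then there is a locally Lipschitz $\varphi:F\to[0,1]$ with
\[
\varphi=0\ \text{ on }F\setminus U_s,\qquad \varphi=1\ \text{ on }F\cap U_t,\qquad \int_F|\nabla\varphi|^2\le\frac{C\Theta}{(t-s)^2}.
\]
\end{lemma}

\begin{proof}
If $c_1$ is small, then every $k(y_i,z)$ is large. Since $y_i\in V^*$, so is $k(y_i)-k(z)$. Hence neither $o$ nor $z$ lies in $V(y_i,L_1^{++})$. We claim that, for $L\in\{L_1,L_1^+\}$ and $0<\tau<1$,
\begin{equation}\label{star}
\partial U_\tau\cap V(y_i,L)\ne\emptyset\quad\Longrightarrow\quad\tau\in\overline{\chi(D_L(y_i))}.
\end{equation}
Let $p$ belong to the intersection, so that $\chi(p)=\tau$. The open set $V(y_i,L)$ contains a point of $U_\tau$, which is joined to $z$ inside $U_\tau$. For $\tau<\tau'<1$, the definition of $\chi$ shows that $p$ is joined to $\Omega\setminus V(z,L_1)$, and then to $o$, inside $\{\chi<\tau'\}$. By Lemma~\ref{cross}, both curves meet the connected set $D_L(y_i)$. This proves \eqref{star}.

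Put $D_i=D_{L_1}(y_i)$. Let $\beta$ be a curve in $F$ from $F\setminus U_s$ to $U_t$. Let $J$ be the set of $i$ for which $\beta$ meets $V(y_i,L_1)$. It is finite, because these $y_i$ have bounded height.

For every $\tau\in(s,t)$, the curve $\beta$ meets $\partial U_\tau\subset U_s$. Outside $D$, the function $\chi$ takes only countably many values. So, by \eqref{star}, the intervals $\overline{\chi(D_i)}$, $i\in J$, cover $(s,t)$ up to a countable set.

The curve $\beta$ cannot lie in a single $V(y_i,L_1^+)$. Otherwise \eqref{star} would give $t-s\le C\delta(y_i)$, which is false for small $c_1$. Hence Lemma~\ref{cross} gives $\ell(\beta\cap D_i)\ge c\,\delta(y_i)$ for all $i\in J$. Choose disjoint balls $D_i$, $i\in J'\subset J$, whose triples cover $\bigcup_{i\in J}D_i$. Since $\chi$ is Lipschitz,
\[
t-s\le C\sum_{i\in J'}\delta(y_i)\le C'\,\ell\Big(\beta\cap\bigcup_iD_i\Big).
\]

Now define $\varphi(x)=\min\{1,\,C'(t-s)^{-1}\inf_\beta\ell(\beta\cap\bigcup_iD_i)\}$, where $\beta$ runs in $F$ from $F\setminus U_s$ to $x$. This function takes the required values, and $|\nabla\varphi|\le C'/(t-s)$. The family $\{D_i\}$ is locally finite in $\Omega$, because $\delta\le C\delta(y_i)$ on $D_i$. So $\varphi$ is locally constant outside $\bigcup_i\overline{D_i}$, a set of volume at most $C\Theta$.
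\end{proof}

\subsection{Harnack inequality up to the boundary}

We call $w\in\HH$ a \emph{Neumann solution} in an open set $U\subset\Omega$ if $\E(w,v)=0$ for every $v\in\HH$ whose support, relative to $\Omega$, lies in $U$. The test functions need not vanish on $\partial\Omega$.

\begin{proposition}\label{harnack}
Let $k(z)\ge K_0$, and let $w$ be a bounded Neumann solution in $V(z,K_0)$ that is nonnegative there. Then $w\simeq w(z)$ on $V(z)$.
\end{proposition}

\begin{proof}
After adding a small constant, which is removed at the end, we may assume that $w$ has a positive lower bound on $V(z,K_0)$. Normalize so that $w(z)=\delta(z)=1$.

(i) \emph{Lower bound.} Harnack's inequality along geodesics from $z$ gives $w\ge c_0>0$ on $V_0^*$. Testing with $\chi_{z,3h+4}^2/w$ and using \eqref{cut} gives $\int_{V^*}|\nabla\log w|^2\le C$. For a large constant $M$, put
\[
\theta=\tfrac12c_0e^{-M},\qquad\theta_m=\theta(1+2^{-m}),\qquad t_m=1-2^{-m-1}.
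\]
We construct functions $v_m\ge0$ on $V^*$, with energies $E_m=\int_{V^*}|\nabla v_m|^2$, such that
\[
v_m=0\ \text{ on }V_0^*,\qquad v_m\ge1\ \text{ on }\{w<\theta_m\}\cap U_{t_m}.
\]
We start with $v_0=M^{-1}(\log(c_0/w))_+$, for which $E_0\le CM^{-2}$.

Given $v_m$, put $\theta'=(\theta_m+\theta_{m+1})/2$, $s=(t_m+t_{m+1})/2$ and $F=\{y\in V^*:w(y)<\theta'\}$. Let $x\in F\cap U_s\cap D$; then $\delta(x)\le C$. The interior estimates give
\[
|w(y)-w(x)|\le C\theta\big(|y-x|/\delta(x)\big)^\alpha\qquad\text{on }B_x,
\]
for some $\alpha\in(0,1)$. Since $\chi$ is Lipschitz, the ball of radius $c\,2^{-m/\alpha}\delta(x)$ about $x$ lies in $\{w<\theta_m\}\cap U_{t_m}$. Hence $\avg{v_m}x\ge C^{-m-1}$. Lemma~\ref{cover}, applied to $C^{m+1}v_m$, covers $F\cap U_s\cap D$ by shadows with
\[
\Theta\le C^{m+1}E_m^{n/(n-1)} .
\]

If $\Theta\le c_1(t_{m+1}-s)^n$, Lemma~\ref{adapt} with $t=t_{m+1}$ provides $\varphi$. We set
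\[
v_{m+1}=\varphi\,\frac{(\theta'-w)_+}{\theta'-\theta_{m+1}} ,
\]
extended by zero outside $F$. This function and $\varphi^2(\theta'-w)_+$ belong to $\HH$, as one sees by first replacing $\theta'$ with a smaller level. Testing with the latter gives Caccioppoli's inequality
\[
E_{m+1}\le C4^m\int_F|\nabla\varphi|^2\le C^{m+1}E_m^{n/(n-1)} .
\]
Choose $\eta>0$ small, and then $M$ so that $E_0\le\eta^{2n}$. By induction, the condition on $\Theta$ holds at every step, and $E_m\le\eta^{m+2n}$.

Since $V^*$ is connected and $v_m=0$ on $V_0^*$, we get $v_m\to0$ in $L^2_{\rm loc}(V^*)$. But $v_m\ge1$ on the open set $\{w<\theta\}\cap V(z)$. This set is therefore empty, which proves the lower bound.

(ii) \emph{Decay of the oscillation.} Apply (i) to $w-\inf w$ and $\sup w-w$, with the extrema taken over $V(z,K_0)$. This gives $\osc_{V(z)}w\le(1-c)\osc_{V(z,K_0)}w$. Now let $p'\in[o,p]$, $k(p')\ge K_0$ and $k(p)=k(p')+jK_0$. If $w$ is a Neumann solution in $V(p')$, then iteration with \eqref{nest} yields
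\begin{equation}\label{osc}
\osc_{V(p)}w\le(1-c)^j\osc_{V(p')}w .
\end{equation}

(iii) \emph{Upper bound.} We adapt the classical proof of Carleson's estimate. Harnack's inequality along geodesics gives a constant $C_1$ such that
\[
w(p)\le C_1e^{C_1t}\qquad\text{if }p\in V(z,3h+1),\quad k(p)\le k(z)+t,\quad t\ge0 .
\]
Fix $j$ with $(1-c)^{-j}>2e^{C_1h}$, and put $C_2=jK_0+2h+1$.

Suppose that $y\in V(z,2h+1)$ and $w(y)\ge2C_1e^{C_1t}$, where $t\ge C_2$. Then $k(y)>k(z)+t$. Let $p,p'\in[o,y]$ have heights $k(z)+t$ and $k(z)+t-jK_0$. By \eqref{hyp}, $V(p')\subset V(z,3h+1)$. Hence $w(p)\le w(y)/2$, and $\osc_{V(p)}w\ge w(y)/2$. By \eqref{osc} and \eqref{hyp}, there is $y'\in V(p')$ with
\[
w(y')\ge2C_1e^{C_1(t+h)},\qquad (y|y')\ge k(z)+t-C_2 .
\]

Assume that some $y_0\in V(z)$ has $w(y_0)\ge2C_1e^{C_1C_2}$. Repeating this step produces points $y_i$ with $(y_i|y_{i+1})\ge k(z)+ih$. Backward induction with \eqref{hyp} gives $(y_i|y_m)\ge k(z)+(i-1)h$ for $i<m$. In particular $y_m\in V(z,2h+1)$, so the process never stops. Then $w(y_m)\to\infty$, which contradicts the boundedness of $w$.
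\end{proof}

\subsection{Proofs of Theorems \ref{green} and \ref{main}}

\begin{proof}[Proof of Theorem \ref{green}]
(i) We first show that $g_x(x)\simeq\mathcal R(x)$. Summing \eqref{chain} along $[o,x]$ and using the Cauchy--Schwarz inequality gives $\avg vx^2\le C\mathcal R(x)\E_0(v,v)$ for all $v\in\HH$.

Conversely, let $z_j\in[o,x]$ have height $jL_1$, $j\geq0$, and put
\[
v=\sum_j\delta(z_j)^{2-n}\chi_{z_j,h+1}.
\]
On $B_x$ we have $v=\sum_j\delta(z_j)^{2-n}\simeq\mathcal R(x)$. By \eqref{nest}, at almost every point at most one term has a nonzero gradient. The terms with $j\ge2$ vanish on $B_o$. Thus \eqref{cut} gives $\E_0(v,v)\le C\mathcal R(x)$. The claim follows from \eqref{var} and \eqref{local}.

(ii) Next we show that $g_x(y)\simeq g_x(x\wedge y)$. Let $z'\in[o,y]$ have height $\min\{k(y),(x|y)+K_0+1\}$. By \eqref{hyp}, $k(z',x\wedge y)\le K_0+1+4h$. So $g_x(z')\simeq g_x(x\wedge y)$.

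If $z'\ne y$, then $V(z',K_0)=\{p:(p|z')>(x|y)+1\}$. Since $(x|z')\le(x|y)$, this set misses $B_x$, and it clearly misses $B_o$. Hence $g_x$ is a Neumann solution there. As $y\in V(z')$, Proposition~\ref{harnack} gives $g_x(y)\simeq g_x(z')$.

(iii) Let $z=x\wedge y$; then $z\wedge x=z$. By (ii), \eqref{local} and (i),
\[
g_x(y)\simeq g_x(z)\simeq g_z(x)\simeq g_z(z)\simeq\mathcal R(z).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $z\in[o,x]$. By \eqref{hyp}, $k(z)\le(x|y)$ implies $y\in V(z)$. In turn, $y\in V(z)$ implies $k(z)<(x|y)+2h+1$. So Theorem~\ref{green} can be written as
\begin{equation}\label{shadow}
g_x(y)\simeq1+\int_{[o,x]}1_{V(z)}(y)\,\delta(z)^{1-n}ds(z),
\end{equation}
and it also gives $g_x\ge c\,\mathcal R(z)$ on $V(z)$.

Since $g_x$ is continuous up to $\Gamma$, formula \eqref{shadow} remains true for $y\in\Gamma$, with $S(z)$ in place of $V(z)$. The upper bound follows from the reverse Fatou lemma. For the lower bound, use $g_x(y)\geq c$, together with $g_x(y)\ge c\,\mathcal R(z)$ for every $z\in[o,x]$ such that $y\in S(z)$. Integration over $\Gamma$ gives
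\[
\int_\Gamma g_x\,d\sigma\simeq\sigma(\Gamma)+\int_{[o,x]}\frac{\sigma(S(z))}{\delta(z)^{n-1}}\,ds(z).
\]
We have $S(z)=\Gamma$ for $k(z)\le1$, so $\sigma(\Gamma)\le C\mathcal G(\Omega)$. Hence $\mathcal M\simeq\mathcal G(\Omega)$, and Proposition~\ref{reduce} completes the proof.
\end{proof}

\section{Domains That Are Not Gromov Hyperbolic}\label{s5}

Let $n\ge3$. We attach thin plates to a cube. The thickness of a plate varies exponentially, which creates an effective drift whose direction depends on $\lambda$. The plate is corrugated mainly along one line. Its gain is large only when the drift follows that line. Thin-domain limits and oscillating boundaries are classical devices \cite{HR,AB}; we prove the estimates that we need.

\subsection{A planar model}

Let $M\ge1$ and $\lambda,\lambda_*\in[1,2]$. On the triangle $\triangle=\{y_1,y_2>0,\ y_1+y_2<M^2\}$, put
\[
\mathcal L=\lambda(\partial_1^2+\partial_1)+\partial_2^2+\partial_2,\qquad \xi=\frac{y_1-\lambda_*y_2}M,\qquad F=\frac1{1+\xi^2}.
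\]
Let $w$ solve $-\mathcal Lw=F$, with $w=0$ on the hypotenuse and zero normal derivative on the other two sides.

\begin{lemma}\label{model}
The function $w$ is Lipschitz, with a constant depending only on $M$, and $0\le w\le M^2$. There are absolute constants $c,C,M_0$ such that:
\begin{enumerate}[(i)]
\item $w\le CM/|\lambda-\lambda_*|$ if $M|\lambda-\lambda_*|\ge12$;
\item $w(0)\ge cM^2$ if $M|\lambda-\lambda_*|\le1$ and $M\ge M_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Comparison gives $0\le w\le M^2-y_1-y_2$. Even reflection in both axes and interior gradient estimates then give the Lipschitz bound.

(i) Let $\zeta=-\operatorname{sgn}(\lambda-\lambda_*)\arctan\xi$. Since $\lambda+\lambda_*^2\le6$ and $|\arctan''|\le\arctan'$,
\[
-\mathcal L\zeta\ge\frac{|\lambda-\lambda_*|}{2M}F,\qquad |\partial_i\zeta|\le\frac2M .
\]
Also $\mathcal Le^{-y_i}=0$. So $2M|\lambda-\lambda_*|^{-1}\big(2+\zeta+\frac2M(e^{-y_1}+e^{-y_2})\big)$ is a supersolution.

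(ii) Let $Y$ be the diffusion with generator $\mathcal L$, started at $0$ and reflected at the axes. Then $w(0)$ is the expected integral of $F(Y)$ up to the hitting time of the hypotenuse. The coordinates of $Y$ are reflected Brownian motions with drifts $\lambda$ and $1$. By Skorokhod's formula and Doob's inequality, with probability at least $1/2$,
\[
|Y_1(t)-\lambda t|+|Y_2(t)-t|\le CM\qquad\text{for all }t\le M^2/6 .
\]
On this event and for large $M$, the process does not reach the hypotenuse before time $M^2/6$, and $F(Y)\ge c$ until then.
\end{proof}

\subsection{Corrugated plates}

Let $Q\subset\{x_1+x_2>0\}$ be an open cube with centre $o$ and one face in $\{x_1+x_2=0\}$. Fix $M$, $\lambda_*$ and $\kappa>0$, and let $\varepsilon,\eta$ be small. Write $x=(x',x_n)$ and $r=\varepsilon^2$, and put
\begin{gather*}
P=r\big(\triangle\times(0,1)^{n-3}\big),\qquad H(x')=r\varepsilon\,e^{(x_1+x_2)/r},\\
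\omega(x')=\kappa r^{-2}H(x')F(x_1/r,x_2/r),\qquad b(x')=\eta\,\omega(x')\dist(x_1/\eta,\mathbb Z),\\
G_0=\{x'\in P,\ 0<x_n<H\},\qquad G=\{x'\in P,\ -b<x_n<H\}.
\end{gather*}
We translate the plate $G$ and attach it to that face of $Q$, along the face of $G$ that lies over the hypotenuse. Put $\widetilde w=\kappa w(x_1/r,x_2/r)$ in $G$, in the coordinates of the plate, and $\widetilde w=0$ elsewhere.

\begin{lemma}\label{plate}
Given $M,\lambda_*,\kappa$ and $\epsilon_0>0$, one can choose $\varepsilon$ and $\eta$ so that the diameter and the surface area of $G$ are less than $\epsilon_0$, and
\[
\Big|\int_{\Gamma\cap\partial G}g_x\,d\sigma-\avg{\widetilde w}x\Big|\le\epsilon_0 .
\]
This holds for every domain $\Omega$ made of $Q$, $G$ and other disjoint plates, all $x\in\Omega$, and all $A=A_\lambda$ with $\lambda\in[1,2]$. Moreover, $\int_{\partial Q}g_x\le C(Q)$.
\end{lemma}

\begin{proof}
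Write $g=g_x$. Constants may depend on $M,\lambda_*,\kappa$, but not on $x$, $\lambda$ or the other plates. They do not depend on $\varepsilon$ or $\eta$ unless indicated. For $\eta$ small compared with $\varepsilon$,
\begin{equation}\label{sizes}
|\nabla H|\le C\varepsilon,\qquad|\nabla\widetilde w|\le C/r,\qquad\omega\simeq1/\varepsilon,\qquad\sqrt{1+|\nabla b|^2}=\omega+O(1).
\end{equation}
So the diameter and the area of $G$ tend to zero with $\varepsilon$.

(i) \emph{Estimate on the cube.} For $T\ge1$, Lemma~\ref{basic} gives $\|\min\{g,T\}\|_{H^1(Q)}^2\le C(Q)T$. By the Sobolev trace inequality, $\{g>T\}\cap\partial Q$ has area at most $C(Q)T^{-(n-1)/(n-2)}$. Hence
\[
\int_Xg\le C(Q)(\text{area of }X)^{1/(n-1)}\qquad\text{for measurable }X\subset\partial Q .
\]
This proves the last assertion. The common face $\Sigma$ of $G_0$ and $Q$ has area $O(\varepsilon r^{n-1})$, so $\int_\Sigma g\le Cr\varepsilon^{1/(n-1)}$.

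(ii) \emph{Gradient estimates.} We use the truncation argument of \cite{BG}. Let $O\subset\Omega$ satisfy the Sobolev--Poincar\'e inequality $\|v-\operatorname{med}v\|_{2n/(n-2)}\le C_O\|\nabla v\|_2$. Here $\operatorname{med}$ is the median, and in this step all norms on $O$ refer to normalized Lebesgue measure.

Apply this inequality to $g-\operatorname{med}g$, truncated at $\pm\vartheta C_O^2/|O|$, and use \eqref{level}. It follows that the fraction of $O$ on which $|\nabla g|>\varrho\,C_O/|O|$ is at most $C\vartheta^{-n/(n-2)}+C\vartheta\varrho^{-2}$. The choice $\vartheta=\varrho^{(n-2)/(n-1)}$ gives
\[
\|\nabla g\|_q\le CC_O/|O|\qquad\text{for a fixed }q\in\big(1,\tfrac n{n-1}\big).
\]
For $O=G_0$, rescaling $x'$ by $r$ and $x_n$ by $r\varepsilon$ shows that $C_O\le Cr$. For fixed $\varepsilon$, the domains $G$ are uniformly bi-Lipschitz to $G_0$ as $\eta\to0$. Consequently
\begin{equation}\label{grad}
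\int_{G_0}|\nabla g|\le Cr,\qquad \int_G|\nabla g|^q\le C(\varepsilon),\qquad\int_{G\setminus G_0}|\nabla g|\le C(\varepsilon)\eta^{1-1/q}.
\end{equation}

(iii) \emph{Vertical averaging.} Below, $o(1)$ refers to the limit $\eta\to0$ followed by $\varepsilon\to0$. Put $\overline g(x')=\int_0^1g(x',sH(x'))\,ds$. Then
\[
H\nabla\overline g=\int_0^H\nabla_{x'}g\,dx_n+\nabla H\int_0^H\frac{x_n}H\,\partial_ng\,dx_n .
\]
In $P$ we have $-\dv(HA\nabla\widetilde w)=\omega$. The conormal flux vanishes except over the hypotenuse, where it is $O(H/r)$. Test \eqref{gx} with $\widetilde w$. By \eqref{sizes}, \eqref{grad} and (i),
\[
\avg{\widetilde w}x=\int_PHA\nabla\widetilde w\cdot\nabla\overline g+o(1)=\int_P\omega\overline g+O\Big(\frac1r\int_\Sigma g\Big)+o(1)=\int_P\omega\overline g+o(1).
\]
In particular, $\int_P\overline g\le C\varepsilon$.

(iv) \emph{Boundary integrals.} Vertical integration and the $W^{1,1}$ trace inequality on $P$ give
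\[
\int_{\partial G_0}g\le C\int_P\overline g+C\int_{G_0}|\nabla g|\le C\varepsilon .
\]
For fixed $\varepsilon$, the function $g$ is now bounded in $W^{1,q}(G)$, and hence in $L^q(\partial G)$. The lateral faces of $G\setminus G_0$ have area tending to zero with $\eta$, so they contribute $o(1)$. On the corrugated face, \eqref{sizes} and \eqref{grad} give
\[
\int_P\sqrt{1+|\nabla b|^2}\,g(x',-b)\,dx'=\int_P\big(\omega+O(1)\big)\overline g+O\Big(\frac1\varepsilon\int_G|\nabla g|\Big)=\int_P\omega\overline g+o(1).
\]
Comparison with (iii) proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{wild}]
On any admissible domain, $\int_Kg_x\,d\sigma$ is continuous in $\lambda$ for each $x$ and each compact $K\subset\Gamma$. So $\mathcal M$ is lower semicontinuous in $\lambda$. By Proposition~\ref{reduce}, (ii) implies (i).

Conversely, let $\Lambda=\bigcup_{m\geq1}\Lambda_m$, with $\Lambda_m$ closed and increasing. Enumerate the triples $(m,M,\lambda_*)$ such that
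\[
M\ge M_0\text{ is an integer},\qquad\lambda_*\in[1,2]\cap M^{-1}\mathbb Z,\qquad M\dist(\lambda_*,\Lambda_m)\ge12m .
\]
For the $j$-th triple, take the plate of Lemma~\ref{plate} with $\kappa=m/M^2$ and a sufficiently small $\epsilon_0\le2^{-j}$. Attach the plates inside disjoint balls, centred on the face of $Q$, that accumulate at no more than one point. The resulting domain is admissible and simply connected. By Lemma~\ref{plate},
\[
\int_\Gamma g_x\,d\sigma=\Big\langle\sum_j\widetilde w_j\Big\rangle_x+O(1).
\]
The $\widetilde w_j$ are Lipschitz, have disjoint supports, and do not depend on $x_n$ within their plates. Taking $x$ near the upper face of a plate, we see that $\mathcal M<\infty$ if and only if $\sup_j\|\widetilde w_j\|_\infty<\infty$.

Let $\lambda\in\Lambda_{m_0}$. By Lemma~\ref{model}, the plates with $m<m_0$ satisfy $\|\widetilde w_j\|_\infty\le m_0$. The others satisfy $\|\widetilde w_j\|_\infty\le Cm/(M|\lambda-\lambda_*|)\le C$. So $\mathcal M<\infty$.

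Let $\lambda\notin\Lambda$. For every $m$ and all large $M$, our list contains a triple with $M|\lambda-\lambda_*|\le1$. Its plate satisfies $\|\widetilde w_j\|_\infty\ge cm$. So $\mathcal M=\infty$. Proposition~\ref{reduce} completes the proof.
\end{proof}

\section{An Illustrative Example and Two Applications}\label{s6}

Consider the superlinear equation with a saturating boundary law
\[
u_t-\dv(A\nabla u)+u+u^3=f,\qquad A\nabla u\cdot\nu+\tanh u=d,
\]
on the horn $\Omega=\{(s,y)\in(0,1)\times\R^{n-1}:|y|<\rho(s)\}$. Here $\rho$ is Lipschitz and increasing, with $\rho(0)=0$. The map $(s,y)\mapsto(\int_s^1dt/\rho(t),\,y/\rho(s))$ is quasiconformal onto a half-cylinder, which is a quasiconformal ball. So $\Omega$ is Gromov hyperbolic.

Up to a bounded $k$-distance, a geodesic from $o$ follows the axis and then runs straight towards the wall. On the second part $\sigma(S(z))\le C\delta(z)^{n-1}$, so its contribution to \eqref{G} is bounded. On the first part, $\delta(z)\simeq\rho(s)$ and $\sigma(S(z))\simeq\int_0^s\rho^{n-2}$. By Theorem~\ref{main}, for every $A$ as in Section~\ref{s2}, the system is ISS if and only if
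\[
\int_0^1\rho(s)^{1-n}\int_0^s\rho(t)^{n-2}\,dt\,ds<\infty .
\]
For $\rho=s^\alpha$ this means $\alpha<2$, the threshold found for the Laplacian in \cite{BBC}. For $\rho=s^2|\log s|^\beta$ near $0$, it means $\beta>1$.

We now return to the two questions from potential theory. Let $\HH_0=\{v\in\HH:v=0\text{ on }B_o\}$, and define $g_x^0\in\HH_0$ by $\E(g_x^0,v)=\avg vx$ for all $v\in\HH_0$. Let $u_*$ minimize $\E(u,u)+\int_\Gamma u^2d\sigma$ over $1+\HH_0$; then $0\le u_*\le1$. In variational terms, the whole surface is \emph{active} \cite{BBC} if $\inf_\Omega u_*>0$. The domain is \emph{non-trap} \cite{BCM} if $\sup_x\int_\Omega g_x^0<\infty$.

\begin{corollary}
\begin{enumerate}[(i)]
\item The whole surface of an admissible domain is active if and only if \eqref{sys} is ISS. If the domain is also Gromov hyperbolic, this holds if and only if $\mathcal G(\Omega)<\infty$.
\item A bounded Gromov hyperbolic domain is non-trap if and only if
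\[
\sup_x\int_{[o,x]}|V(z)|\,\delta(z)^{1-n}ds(z)<\infty .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The maximum principle gives $g_x^0\geq0$ and $0\le g_x-g_x^0\le\sup_{B_o}g_x\le C$. So (ii) follows from \eqref{shadow}.

For (i), suppose first that $u_*\ge c>0$. Then
\[
c\int_\Gamma g_x^0\,d\sigma\le\int_\Gamma u_*g_x^0\,d\sigma=\E(1-u_*,g_x^0)=\avg{1-u_*}x\le1,
\]
so $\mathcal M<\infty$. Conversely, if $\mathcal M<\infty$, let $W$ be as in \eqref{W}. Then $\E(e^{-W},v)+\int_\Gamma e^{-W}v\,d\sigma\le0$ for all bounded nonnegative $v\in\HH_0$. Testing with $(e^{-W}-u_*)_+$ gives $u_*\ge e^{-W}$. Now apply Proposition~\ref{reduce} and Theorem~\ref{main}.
\end{proof}

\section{Concluding Remarks}\label{s7}

On admissible Gromov hyperbolic domains, the shape alone decides whether \eqref{sys} is ISS in the sup-norm, through the integral \eqref{G}. On general admissible domains in dimension three or more, the answer can depend on the diffusion matrix in a highly irregular way. We have not treated drift terms or time-dependent diffusion matrices, both of which are allowed on balls in \cite{ZZ20}. The stationary barrier $W$ does not apply to them, and we do not know whether $\mathcal G(\Omega)<\infty$ remains sufficient.

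\section{Appendix: Gromov Hyperbolic Domains}

A standard consequence of \eqref{hyp} is
\begin{equation}\label{std}
k(z,[x,y])\le(x|y)_z+2h .
\end{equation}
To prove it, apply \eqref{hyp}, with base point $z$, to a point $p\in[x,y]$ such that $(x|p)_z=(p|y)_z$.

The following theorem is due to Bonk, Heinonen and Koskela \cite{BHK}. Balogh and Buckley \cite{BB} proved that its two conclusions characterize hyperbolicity. For the examples of hyperbolic domains listed in the Introduction, see \cite{BHK}.

\begin{theorem}\label{BHK}
Let $\Omega\subset\R^n$ be a bounded Gromov hyperbolic domain. There is $C_0$ such that, for every geodesic $[x,y]$ and every curve $\beta$ from $x$ to $y$:
\begin{enumerate}[(i)]
\item $\ell([x,y])\le C_0\,\ell(\beta)$;
\item $\beta$ passes within inner distance $C_0\,\delta(z)$ of every point $z\in[x,y]$.
\end{enumerate}
\end{theorem}

\end{document}
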